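# A Short Duality-Free Competitive Analysis of Deadline-Aware V2G Discharging Auctions

Claude

*Autonomous unpublished manuscript*

***Abstract***—Wang, Jiao, Zhu, and Zhang proposed E³DR, an online auction in which an edge computing system buys energy from electric vehicles to meet demand response targets. Their main theorem gives the competitive ratio $\beta=\gamma+(\gamma-1/\alpha)/(\varepsilon-1)$, derived by a primal-dual argument for $\alpha>1$, $\varepsilon>1$, and a large facility capacity $H$. We bound the social cost of every completed run directly, one time slot at a time, with no dual program and no infinitesimal approximation. Our bound implies the ratio $\beta$, with the same constants, whenever $\alpha\ge1$, $\varepsilon>1$, and $H(\gamma-1/\alpha)\ge1$. The last condition makes "large capacity" precise. Without it the published statement is false, and its constant 1 cannot be lowered for any $H$.

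***Index Terms***—Demand response, edge computing, V2G, online auction, competitive ratio.

## 1 Introduction

An edge computing system in an Emergency Demand Response (EDR) program must cut its grid consumption by a prescribed amount in each time slot. It can migrate workload to more efficient edges, or buy energy from Electric Vehicles (EVs) through Vehicle-to-Grid (V2G) interfaces. The online auction E³DR of Wang *et al.* [1] combines the two options. Its main guarantee [1, Theorem 5] is that the social cost is at most $\beta$ times the offline optimum.

The existing proof is long. It splits the problem in two, rewrites one part over exponentially many schedules, and derives three dual programs. It then compares primal and dual increments bid by bid, and merges the resulting bounds through a further ratio estimate. One step replaces price increments by differentials, which is accurate only for a large facility.

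In this paper, we show that three elementary facts suffice. The online cost is controlled by the amount of EV energy bought in each slot. The offline cost is controlled by the cheapest unit prices of EV energy and of migration. Finally, the slot price that appears in $\beta$ links these two estimates, through $e^x\ge1+x$. We obtain the following results, for positive input data and runs in which the migration subproblems are feasible.

- Theorem 1 gives an explicit competitive ratio for every capacity $H$ and every $\alpha>0$.
- Theorem 2 deduces the ratio $\beta$ of [1] when $\alpha\ge1$, $\varepsilon>1$, and $H(\gamma-1/\alpha)\ge1$. This covers the regime of the original argument, namely $\alpha>1$ with $H$ large.
- Theorem 3 shows that $\beta$ can fail when $H(\gamma-1/\alpha)<1$. The statement in [1] omits this condition, so it cannot be proved exactly as printed. Theorem 1 is the guarantee we offer in the excluded range.

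## 2 System Model and Problem Formulation

### 2.1 System Modeling

We use the model of [1], with time slots $t\in[T]$, edges $k,j\in[K]$, and bids $i\in[I]$.

**Edge System:** Slot $t$ has an energy reduction goal $R_t>0$. Moving one unit of workload from edge $k$ to edge $j$ costs $r_{kj}>0$ and saves $h_{kj}>0$ units of energy. In slot $t$, edge $k$ can send at most $V_{kt}$ units and edge $j$ can receive at most $W_{jt}$ units.

**EV Bids:** Bid $i$ arrives in slot $t_i$. It offers up to $C_i>0$ units of energy, at rate $s_i>0$ per slot, for the price $b_i>0$. Finishing $\tau_i\ge0$ slots after the deadline $d_i$ adds a penalty $g_i(\tau_i)\ge0$, where $g_i$ is nondecreasing and $g_i(0)=0$. At most $H\ge1$ EVs can discharge in one slot.

### 2.2 Problem Formulation

Let $x_i\in\{0,1\}$ indicate that bid $i$ wins. Let $y_{it}\in\{0,1\}$ indicate that EV $i$ discharges in slot $t$, with $y_{it}=0$ for $t<t_i$. Let $o_{kjt}\ge0$ be the migrated workload. Payments cancel in the social cost, so the problem is

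$$\min\ \sum_i\big(b_ix_i+g_i(\tau_i)\big)+\sum_{t,k,j}r_{kj}o_{kjt}\tag{1}$$

subject to, for all values of the free indices,

$$t\,y_{it}\le d_i+\tau_i,\tag{1a}$$

$$\sum_i s_iy_{it}+\sum_{k,j}h_{kj}o_{kjt}\ge R_t,\tag{1b}$$

$$\sum_i y_{it}\le H,\tag{1c}$$

$$\sum_t s_iy_{it}\le x_iC_i,\tag{1d}$$

$$\sum_k o_{kjt}\le W_{jt},\qquad\sum_j o_{kjt}\le V_{kt}.\tag{1e}$$

We write $OPT$ for the offline optimum and $ALG$ for the cost of E³DR. The subscripts min and max denote extreme values over all indices. The constants of [1] are

$$q=\min_{k,j}\frac{r_{kj}}{h_{kj}},\qquad\gamma=\frac{r_{\max}h_{\max}}{r_{\min}h_{\min}}\ge1,$$

$$U=\frac{b_{\min}s_{\min}}{HC_{\max}},\qquad L=\frac{b_{\min}}{HT},\qquad\alpha=\ln\frac UL.$$

As in [1], we take $U>L$, so $\alpha>0$. We also put $M=Hs_{\max}$ and $\rho=b_{\min}/C_{\max}$.

## 3 The Online Algorithm

**EV Discharging:** Let $z_t$ be the EV energy committed to slot $t$ so far. The price of the slot is

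$$n_t=L\,(U/L)^{z_t/M}.\tag{2}$$

When bid $i$ arrives, a slot $t\ge t_i$ is *available* if $z_t+s_i\le R_t$ and fewer than $H$ EVs are assigned to it. The algorithm selects a set $S$ of available slots, as large as possible subject to $s_i|S|\le C_i$. It accepts the bid with schedule $S$, whose lateness is $\tau_i$, exactly when

$$b_i+g_i(\tau_i)<\sum_{t\in S}(qs_i-n_t).\tag{3}$$

The rule that chooses among the candidate sets $S$ plays no role below.

**Workload Migration:** Once the bids of slot $t$ have been processed, the algorithm computes a cheapest migration that satisfies (1e) and saves at least $R_t-z_t$. We consider *completed* runs, in which these linear programs are feasible. Otherwise E³DR has no output, and [1] makes the same assumption implicitly.

The pseudocode of [1] has some slips, which we resolve according to its text. We use the strict occupancy test needed for (1c), and the price (2), which is Equation (9) there. The pseudocode instead starts prices at 0 and prints $L/U$ for $U/L$. Theorems 1 and 2 also hold for those prices, provided $\delta>0$ below, because the proofs need only that $n_t$ is nonnegative and at most the right-hand side of (2).

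## 4 Theoretical Analysis

From now on, $z_t$ and $n_t$ denote final values. The availability test gives $0\le z_t\le\min\{R_t,M\}$. Define

$$\delta=\frac{n_{\min}R_{\min}}{q\,s_{\max}R_{\max}}>0.$$

The parameter $\varepsilon$ of [1, Theorem 5], and the ratio claimed there, are

$$\varepsilon=\frac{qR_{\max}}{qR_{\max}-n_{\min}R_{\min}/s_{\max}}=\frac1{1-\delta},$$

$$\beta=\gamma+\frac{\gamma-1/\alpha}{\varepsilon-1}=\frac1\alpha+\frac{\gamma-1/\alpha}{\delta}.\tag{4}$$

We will work with

$$\lambda=\max\Big\{1,\frac{\gamma-1}{\alpha}\Big\},\qquad\theta=\max\Big\{\gamma,\frac{\lambda}{H\delta}\Big\}.$$

### 4.1 Competitive Ratio

Lemma 1 bounds the online cost, Lemma 2 bounds the offline cost, and Lemma 3 links them. Theorem 1 combines the three to get $ALG\le\theta\,OPT$, and Theorem 2 checks that $\theta\le\beta$.

**Lemma 1.** *$ALG\le q\sum_t\big(\gamma R_t-(\gamma-1)z_t\big)$.*

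*Proof.* By (3), each winning bid costs at most $q$ per unit of energy delivered, penalty included. The bids therefore cost at most $q\sum_tz_t$.

A cheapest migration in slot $t$ saves exactly $R_t-z_t$, since one that saves more can be scaled down. Each unit saved costs at most $r_{\max}/h_{\min}=\gamma r_{\min}/h_{\max}\le\gamma q$. Hence $ALG\le\sum_t\big(qz_t+\gamma q(R_t-z_t)\big)$. □

**Lemma 2.** *Let $v_t=\sum_is_iy_{it}$ be the EV energy that an optimal offline solution uses in slot $t$. Then $0\le v_t\le M$, and*

$$OPT\ge\sum_t\big(\rho v_t+q\max\{R_t-v_t,0\}\big).$$

*Proof.* Constraint (1c) gives $v_t\le M$. By (1d), $b_ix_i\ge\rho C_ix_i\ge\rho\sum_ts_iy_{it}$, and penalties are nonnegative. By (1b), migration in slot $t$ saves at least $\max\{R_t-v_t,0\}$, at a cost of at least $q$ per unit. □

**Lemma 3.** *For every $t$, we have $\theta\rho\ge q\big(\gamma-(\gamma-1)z_t/M\big)$.*

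*Proof.* Put $u=1-z_t/M\ge0$, so that $n_t=Ue^{-\alpha u}$. Since $HU=\rho s_{\min}\le\rho s_{\max}$,

$$H\delta\le\frac{Hn_t}{q\,s_{\max}}\le\frac\rho q\,e^{-\alpha u}.$$

Therefore

$$\theta\rho\ge\frac{\lambda\rho}{H\delta}\ge q\lambda e^{\alpha u}\ge q(\lambda+\lambda\alpha u)\ge q\big(1+(\gamma-1)u\big),$$

which is the claim. □

**Theorem 1.** *For every $H\ge1$ and $\alpha>0$, every completed run of E³DR satisfies $ALG\le\theta\,OPT$.*

*Proof.* Fix $t$. Using Lemma 3 and $\theta\ge\gamma$, and then $v_t\le M$,

$$\begin{aligned}\theta\big(\rho v_t+q\max\{R_t-v_t,0\}\big)&\ge q\Big(\gamma-(\gamma-1)\frac{z_t}{M}\Big)v_t+\gamma q(R_t-v_t)\\&=q\Big(\gamma R_t-(\gamma-1)z_t\frac{v_t}{M}\Big)\\&\ge q\big(\gamma R_t-(\gamma-1)z_t\big).\end{aligned}$$

Sum over $t$ and apply Lemmas 1 and 2. □

**Theorem 2.** *Suppose that $\alpha\ge1$, $\varepsilon>1$, and $\kappa:=H(\gamma-1/\alpha)\ge1$. Then every completed run of E³DR satisfies $ALG\le\beta\,OPT$, where*

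$$\beta=\gamma+\frac{\gamma-1/\alpha}{\varepsilon-1}.$$

*Proof.* The first form in (4) gives $\beta\ge\gamma$. We have $\kappa\ge1$ and $\kappa\ge\gamma-1/\alpha\ge(\gamma-1)/\alpha$, so $\kappa\ge\lambda$. The second form in (4) now gives $\beta\ge\kappa/(H\delta)\ge\lambda/(H\delta)$. Thus $\beta\ge\theta$, and Theorem 1 applies. □

### 4.2 Scope of the Hypotheses

**Comparison with the Original Hypotheses:** The inequality $\alpha>1$ is part of Assumption 1 in [1], and $\varepsilon>1$ is asserted and used in the proof of Theorem 5 there. The latter cannot be dropped: if $\gamma=1$, $\alpha>1$, and the bids are so expensive that $\delta>1$, then (4) gives $\beta<1$.

The original argument also uses a "Usage-Cost Relation". It states that $n\,\Delta z\ge(M/\alpha)\,\Delta n$ whenever a bid raises the load of a slot by $\Delta z$ and its price from $n$ to $n+\Delta n$. For an accepted bid, (2) turns this into $x\ge e^x-1$ with $x=\alpha s_i/M>0$, which never holds exactly. In [1] it is treated as an approximation for $s_i\ll Hs_{\max}$. For the fastest EV, this means $H\gg1$.

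Our condition $\kappa\ge1$ replaces that approximation. It holds whenever $\alpha>1$ and $H\ge\alpha/(\alpha-1)$. It also holds for every $H$ when $\alpha\ge1$ and $\gamma\ge2$. The default experiments of [1] have $H=100$, $T=168$, $s_i\ge2$, and $C_i\le40$, so that $\alpha\ge\ln8.4>2$ and $\kappa>50$.

**Necessity of the Capacity Condition:** The next result shows that some such condition is unavoidable.

**Theorem 3.** *Let $H\ge1$ and $N>eH$ be integers, and let $\alpha=\ln(N/H)>1$. For every $\gamma\ge1$ with $\kappa<1$, there is a completed run with these values of $H$, $\alpha$, and $\gamma$ in which $\varepsilon>1$ and $ALG>\beta\,OPT$. For each $H$, such runs exist with $\kappa$ arbitrarily close to 1.*

*Proof.* Let $q\ge2$, $T=N$, and $R_t=H$ for all $t$. Take all $h_{kj}=1$, let the $r_{kj}$ have minimum $q$ and maximum $\gamma q$, and make the limits in (1e) large. All bids arrive in slot 1, with rate 1 and deadline $T$. First come $HN$ expensive bids with $C_i=1$ and $b_i=q-1$. Then come $N$ cheap bids with $C_i=H$ and $b_i=1$. Thus $U=1/H^2$ and $U/L=N/H$.

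A slot that is not full is available and has $n_t<U\le1$. By (3), every expensive bid is accepted. These bids fill all slots, so the cheap bids are rejected and $ALG=HN(q-1)$.

Offline, let the $j$-th cheap bid discharge in slots $j,\dots,j+H-1$, taken modulo $N$. Every slot then has exactly $H$ EVs, so $OPT\le N$.

All final prices equal $U$. Hence $\delta=1/(H^2q)<1$, so $\varepsilon>1$, and

$$\frac{ALG}{OPT}\ge H(q-1),\qquad\beta=\frac1\alpha+\kappa Hq.$$

As $\kappa<1$, the first quantity exceeds the second for large $q$.

For the last claim, take $N=\lceil eH\rceil$. Then $\alpha<1+1/(eH)$, so $H(1-1/\alpha)\le H(\alpha-1)<1/e$. Varying $\gamma\ge1$ therefore gives every value of $\kappa$ in $[1/e,1)$. □

**Imposing the Usage-Cost Relation Exactly:** This does not repair the published statement. Take $H=\gamma=1$, $T=3$, $q=2$, and $R_t=0.9$, with large limits in (1e). Let three bids with $b_i=C_i=s_i=1$ and deadline 3 arrive in slot 1. No slot is ever available, so loads and prices never change and the relation holds trivially. Here $\alpha=\ln3$, $\delta=1/6$, and $\beta=6-5/\ln3<1.45$. Yet $ALG=5.4$, while one EV per slot gives $OPT\le3$.

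This example also exposes a gap in the dual argument of [1]. The availability test hides some schedules from the algorithm, and the dual constraints of those schedules need not hold.

## 5 Related Work

The model, the algorithm, and the constants $q,\gamma,\alpha,\varepsilon,\beta$ are due to Wang *et al.* [1], whose proof is the only earlier one we know. The bound $\gamma q$ on the unit cost of migration, reproved in our Lemma 1, also underlies their Lemma 4. Their analysis follows the online primal-dual method [2], in a form close to the soft-deadline cloud auctions of Zhou *et al.* [3]. Hajiesmaili *et al.* [4] study a related online demand response problem with storage devices and mixed packing and covering constraints.

Exponential prices for small items are standard in the online knapsack literature [5], and Sun *et al.* [6] extend them to EV charging with rate limits. Two further ideas that we use are also familiar there. One is to compare the worst unit price an algorithm accepts with the best unit price available offline. The other, used in Theorem 3, is to exhaust the capacity with barely acceptable offers before presenting good ones; see, for example, [7].

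What this paper adds is the observation that a unit-price comparison already yields $\beta$. The slot-wise link in Lemma 3, the capacity condition, and the counterexamples follow from it. The proofs of Theorems 1–3 rely on no result from the works above.

## 6 Conclusion and Future Work

The competitive ratio of E³DR follows from two unit-cost estimates and the inequality $e^x\ge1+x$. This gives the ratio $\theta$ for all completed runs with $\alpha>0$. It gives the published ratio $\beta$ when $\alpha\ge1$, $\varepsilon>1$, and $H(\gamma-1/\alpha)\ge1$, and the constant in the last condition is best possible. We have not revisited the separate claims of [1] on truthfulness and running time.

In the instances of Theorem 3, the true ratio grows linearly in $q/\rho$ while $\alpha$ and $\gamma$ stay fixed. A natural next question is which slot prices minimize the dependence on $q/\rho$.
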